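# Acceleration of Oja's online principal component flow by a Hamiltonian term

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Liu interpreted Oja's flow for online principal component analysis (PCA) as a Landau–Lifshitz–Gilbert (LLG) equation whose Hamiltonian part is zero. We ask what a nonzero Hamiltonian part can gain. Let $\kappa_1<\dots<\kappa_p$ be the inverse relative gaps between the $p$ wanted eigenvalues and the rest of the spectrum. Without a Hamiltonian part, both the iteration count and the worst-case statistical loss against batch PCA are at least of order $\kappa_p$. We construct an explicit online LLG equation that reduces both to order $K=\max_j\sqrt{\kappa_j\kappa_{p+1-j}}$. It converges globally and stores only the current frame. The value $K$ is optimal among LLG equations up to a factor polynomial in $p$. For $p=2$, its iteration rate is exactly optimal among all online flows. We also prove a threshold: for fixed $p$, an online flow can gain an unbounded factor if and only if $\kappa_{\lceil p/2\rceil}/\kappa_p\to0$.

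## 1. Introduction

Let $\mathbf x\in\mathbb R^n$ be a centered random vector with covariance $A$, and let $1\le p<n$. PCA seeks the $p$ leading eigenvectors of $A$. They form a point of the Stiefel manifold
$$\mathrm{St}=\{Q\in\mathbb R^{n\times p}:Q^TQ=I\}.$$
Oja's method [13, 14] computes them from independent samples $\mathbf x(k)$ while keeping a single frame in memory. Up to second order in the learning rate, it has the form
$$W(k)=\mathrm{GS}\big(W(k-1)+\eta_kV(A(k),W(k-1))\big).\tag{1.1}$$
Here $\mathrm{GS}$ is Gram–Schmidt orthonormalization, $A(k)=\mathbf x(k)\mathbf x(k)^T$, and $V(A,\cdot)$ is a tangent vector field on $\mathrm{St}$. Taking $A(k)=A$ gives the *averaged iteration*.

### 1.1. The corresponding differential equations

For $Q=[q_1,\dots,q_p]$, put $L=Q^TAQ$ and $R=[r_1,\dots,r_p]=AQ-QL$. Oja's flow $\dot Q=V(A,Q)$ is
$$\dot q_j=r_j+\sum_{i>j}L_{ij}q_i-\sum_{i<j}L_{ij}q_i.\tag{1.2}$$
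It is *semi-decoupling*: $\dot q_j$ depends only on $q_1,\dots,q_j$.

We call $V$ an **online field** if it is linear in the symmetric matrix $A$ and
$$V(UAU^T,UQ)=UV(A,Q)\qquad\text{for all }U\in O(n).$$
Linearity allows a sample to replace $A$ without bias. The second condition says that no coordinate system is preferred. Examples are (1.2) and the Oja–Brockett field $AQN-QNL$ [4], where $N=\operatorname{diag}(\mu_1,\dots,\mu_p)$ with $\mu_1>\dots>\mu_p>0$.

### 1.2. Previous results and unsolved problems

Liu and Liu [11] proved global convergence of (1.2), found its stable manifolds, and bounded its rate in terms of spectral gaps. They placed it in a family of LLG equations. Each is the sum of a gradient of
$$\mathcal E(Q)=\operatorname{tr}(NQ^TAQ)$$
and a *Hamiltonian part* that conserves $\mathcal E$. They left the use of this part open. The Hamiltonian terms they wrote down vanish to second order at the equilibria, so they do not change the linearization. This suggests our question:

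*Which Hamiltonian parts can be run online, and how much can they improve (1.1)?*

Near-optimal error bounds for Oja's algorithm in terms of the smallest gap are proved in [1, 7, 9]. The standard ways to improve the iteration leave the class (1.1). Momentum [5] and Chebyshev recurrences [18] achieve a square-root dependence on the gap by retaining a second iterate. Averaging [16, 19] also maintains a second frame.

Skew-symmetric drifts are known to accelerate linear diffusions [8, 10]. This is the closest precedent for our construction. There the drift is designed for one known Hessian and may couple all coordinates. An online field has only one $p\times p$ matrix with which to handle all the unknown trailing eigenvalues.

Lower bounds for stationary optimization methods have been obtained from characteristic polynomials [2, 12] and from Tannenbaum's gain-margin argument [20]. Parts (iii) and (iv) of Theorem 5.1 adapt these ideas.

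### 1.3. Main results

Assume that the eigenvalues of $A$ satisfy
$$\lambda_1>\dots>\lambda_p>b\ge\lambda_{p+1}>\dots>\lambda_n>0.\tag{1.3}$$
In both our upper and lower bounds, a field may be tuned to $\lambda_1,\dots,\lambda_p$ and $b$. With $\bar j=p+1-j$, define
$$\kappa_j=\frac{\lambda_j}{\lambda_j-b},\qquad K_j=\sqrt{\kappa_j\kappa_{\bar j}},\qquad K=\max_jK_j,\qquad \omega_j=\frac{\sqrt{\kappa_{\bar j}}-\sqrt{\kappa_j}}{\sqrt{\kappa_{\bar j}}+\sqrt{\kappa_j}}.$$

First, we characterize the online LLG equations and prove their global convergence (Section 3).

Second, we analyze the field $V_*$ given by
$$\dot q_j=\sum_{i\ne j}\frac{L_{ij}}{\lambda_j-\lambda_i}\,q_i+K_j\left(\frac{1-\omega_j}{\lambda_j}\,r_j+\frac{\omega_j}{\sqrt{\lambda_j\lambda_{\bar j}}}\,r_{\bar j}\right).\tag{1.4}$$
The coefficients are fixed constants, so $V_*$ is an online field. The terms containing $r_{\bar j}$ conserve $\operatorname{tr}L$, because $\omega_{\bar j}=-\omega_j$. Theorems 4.1 and 4.2 show the following.

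- The averaged iteration has local convergence factor $(K-1)/(K+1)$. The best factor without a Hamiltonian part is $(\kappa_p-1)/(\kappa_p+1)$.
- For bounded data with independent principal components, the algorithm with one sample per step converges almost surely from every initial frame. Its asymptotic error is at most $K+5$ times that of batch PCA. Without a Hamiltonian part, the worst-case ratio is at least $\kappa_p/(4p)$.

Third, we prove optimality (Section 5). No LLG field improves on $K$ by more than a factor polynomial in $p$. If all $K_j$ are equal, as they always are for $p=2$, no online field has a better convergence factor than $V_*$.

Finally, we show that every online field is limited by the median $\kappa_{\lceil p/2\rceil}$. Thus, for fixed $p$, whenever some online field gains an unbounded factor over $\kappa_p$, so does $V_*$.

The iteration rates are local and the statistical statements are asymptotic. The comparison is with methods of the form (1.1); with a second frame, momentum attains $\sqrt{\kappa_p}\le K$. We do not determine the exact optimum for general spectra when $p\ge3$.

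Section 2 introduces the linearization. Section 3 treats online LLG equations, Section 4 analyzes (1.4), and Section 5 proves the lower bounds. Omitted proofs are in Section 6.

## 2. Preliminaries

### 2.1. Reformulation of online fields

**Lemma 2.1.** *The online fields are exactly*
$$V(A,Q)=Q\,\Omega(L,\operatorname{tr}A)+RC,\tag{2.1}$$
*where $\Omega$ is a linear map with skew-symmetric values and $C\in\mathbb R^{p\times p}$ is constant. If $V$ is semi-decoupling, then $C$ is upper triangular.*

See Section 6 for the proof.

### 2.2. Notations and assumptions

We take the covariance $A$ to be diagonal and assume (1.3). Let $Q_*=[e_1,\dots,e_p]$. Statements about $Q_*$ also hold for $[\pm e_1,\dots,\pm e_p]$, because diagonal sign matrices commute with $A$. In stochastic statements, we assume that the coordinates of $\mathbf x$ are bounded and independent. The operator norm is $\|\cdot\|$.

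Put
$$\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_p),\qquad M=\Lambda^{1/2}C^T\Lambda^{1/2},\qquad H(\lambda)=I-\lambda\Lambda^{-1}.$$
Thus $H(0)=I$ and $H(b)=\operatorname{diag}(1/\kappa_j)$.

### 2.3. Linearization and measures of performance

Suppose that $V(A,Q_*)=0$. Write a tangent vector at $Q_*$ as $\binom{\Xi}{X}$, with $\Xi$ skew-symmetric. To first order, $L=\Lambda+\Lambda\Xi-\Xi\Lambda$, the first $p$ rows of $R$ vanish, and row $m>p$ of $R$ is $X_m(\lambda_mI-\Lambda)$. With $y_m=\Lambda^{1/2}X_m^T$, the linearized flow is therefore
$$\dot\Xi=\Omega(\Lambda\Xi-\Xi\Lambda,0),\qquad \dot y_m=-MH(\lambda_m)y_m\quad(m>p).\tag{2.2}$$
The variables $y_m$ measure the error of the subspace. Define
$$\mathcal S=\bigcup_{0\le\lambda\le b}\operatorname{spec}\big(MH(\lambda)\big).$$
We call $V$ *admissible* if $V(A,Q_*)=0$ for all $A$ as above and $\mathcal S$ lies in the open right half-plane. For such a field, let $\nu_-$ and $\nu_+$ be the least and greatest moduli in $\mathcal S$. Set
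$$\chi(V)=\frac{\nu_+}{\nu_-},\qquad \rho(V)=\inf_{\eta>0}\max_{\nu\in\mathcal S}|1-\eta\nu|,\qquad T(V)=\frac{1+\rho(V)}{1-\rho(V)}.$$
The number $\chi$ is the stiffness of the flow. Since $(W+\eta V)^T(W+\eta V)=I+\eta^2V^TV$, the averaged iteration has derivative $I+\eta\,DV$ at $Q_*$. Hence $\rho$ is its best worst-case convergence factor for the subspace. For large $T$, reducing the error by a factor $e$ takes asymptotically about $T/2$ steps. Neither $\chi$ nor $T$ changes when time is rescaled.

If $\operatorname{Re}\nu>1/2$ on $\mathcal S$, let $\Sigma(\lambda)\succ0$ solve
$$\big(MH-\tfrac12I\big)\Sigma+\Sigma\big(MH-\tfrac12I\big)^T=MM^T,\qquad H=H(\lambda),\tag{2.3}$$
and define
$$\mathcal I(V)=\max_{0\le\lambda\le b}\frac{\operatorname{tr}(H\Sigma)}{\operatorname{tr}H^{-1}}.$$
Otherwise put $\mathcal I(V)=\infty$. Section 3.2 identifies $\mathcal I$ as the worst-case error ratio to batch PCA for $\eta_k=1/k$. A constant factor in $\eta_k$ can be absorbed into $V$.

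**Lemma 2.2.** *Every admissible field satisfies $T\ge\chi$ and $\mathcal I\ge\chi/(4p)$.*

*Proof.* If $|1-\eta\nu|\le\rho$, then $1-\rho\le\eta|\nu|\le1+\rho$. This proves the first bound.

For the second, assume $\mathcal I<\infty$, so that $\nu_->1/2$. By (2.3), $MH\Sigma+\Sigma HM^T\succeq MM^T$. Since $\|H\|\le1$,
$$\|\Sigma(\lambda)\|\ge\|M\|/2.\tag{2.4}$$
Also $\|M\|\ge\nu_+\ge\chi/2$. Now take $\lambda=0$. ∎

## 3. Online LLG equations on the Stiefel manifold

### 3.1. The Hamiltonian part

**Definition 3.1.** An online field is an *LLG field* if, for some weight $N$ as in Section 1.1,
$$V=\mathcal D\,d\mathcal E+\mathcal J\,d\mathcal E.$$
Here $\mathcal D,\mathcal J:T^*\mathrm{St}\to T\mathrm{St}$ are $O(n)$-invariant and independent of $A$, the map $\mathcal D$ is symmetric positive definite, and $\mathcal J$ is skew-symmetric.

The first term is the gradient for the metric $\mathcal D^{-1}$. The second conserves $\mathcal E$ and is the Hamiltonian part.

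**Proposition 3.1.** *An online field is an LLG field with weight $N$ if and only if, for every symmetric $A$, we have $d\mathcal E(V)>0$ wherever $d\mathcal E\ne0$. In this case $CN$ has positive definite symmetric part. If $\mathcal J=0$, then $CN$ is symmetric.*

*Proof.* Necessity is clear. For sufficiency, fix $Q$ and write $\mathcal E_A$ for the energy of $A$. For skew-symmetric $\Omega$ and $Q^TZ=0$,
$$d\mathcal E_A(Q\Omega+Z)=2\sum_{i>j}(\mu_j-\mu_i)L_{ij}\Omega_{ij}+2\operatorname{tr}(NR^TZ).\tag{3.1}$$
Thus $A\mapsto d\mathcal E_A$ maps onto $T_Q^*\mathrm{St}$.

Suppose $d\mathcal E_{A_0}=0$. Applying the hypothesis to $A+tA_0$ gives
$$d\mathcal E_A\big(V(A,Q)+tV(A_0,Q)\big)\ge0$$
for all $A$ and $t$. Hence $V(A_0,Q)=0$. It follows that $V$ factors through $d\mathcal E$ by a unique linear map. This map is invariant by uniqueness, and its symmetric part is positive definite by hypothesis.

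Finally, if $A_1$ has $L_1=0$, then $d\mathcal E_{A_1}(V(A_2,Q))=2\operatorname{tr}(R_1^TR_2CN)$. This form in $R_1,R_2$ is positive definite, and it is symmetric if $\mathcal J=0$. The claims about $CN$ follow. ∎

### 3.2. Convergence to equilibria

By (3.1), the critical points of $\mathcal E$ form the finite set $E$ of frames $[\pm e_{\tau(1)},\dots,\pm e_{\tau(p)}]$ with $\tau$ injective. The first step of the next proof follows [11].

**Theorem 3.1.** *Every trajectory of an LLG field converges to a point of $E$. All equilibria are hyperbolic. The stable ones are $[\pm e_1,\dots,\pm e_p]$, and together they attract almost every initial frame.*

*Proof.* By LaSalle's principle, each $\omega$-limit set lies in $E$. It is connected, so it is one point.

At a point of $E$, the quadratic part of $\mathcal E$ is
$$-\sum_{i>j}(\mu_j-\mu_i)(\lambda_{\tau(j)}-\lambda_{\tau(i)})\Xi_{ij}^2-\sum_{j}\sum_{m\notin\operatorname{im}\tau}\mu_j(\lambda_{\tau(j)}-\lambda_m)X_{mj}^2.$$
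So the Hessian $\mathcal B$ is nonsingular, and it is negative definite exactly when $\tau(j)=j$ for all $j$. The linearization $G=(\mathcal D+\mathcal J)\mathcal B$ satisfies
$$\mathcal BG+G^T\mathcal B=2\mathcal B\mathcal D\mathcal B\succ0.$$
By the inertia theorem [15], this inequality implies that $G$ has no eigenvalues on the imaginary axis, and has as many in the right half-plane as $\mathcal B$ has positive eigenvalues. The stable manifolds of the other equilibria therefore have positive codimension. ∎

The error of a frame is its loss of captured variance,
$$\operatorname{err}(W)=\operatorname{tr}\Lambda-\operatorname{tr}(W^TAW).$$

**Proposition 3.2.** *Run (1.1) with an LLG field, $A(k)=\mathbf x(k)\mathbf x(k)^T$ and $\eta_k=1/k$. From every initial frame, $W(k)$ converges almost surely to one of $[\pm e_1,\dots,\pm e_p]$. If all eigenvalues of the system (2.2) have real part less than $-1/2$, then $k\operatorname{err}(W(k))$ converges in distribution to a random variable with mean*
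$$\sum_{m>p}\lambda_m\operatorname{tr}\big(H(\lambda_m)\Sigma(\lambda_m)\big).\tag{3.2}$$

See Section 6 for the proof.

Batch PCA diagonalizes the sample covariance $\hat A$. To first order, its error coordinates are $X_{mj}=\hat A_{mj}/(\lambda_j-\lambda_m)$, and $\hat A_{mj}$ has variance $\lambda_j\lambda_m/k$. By the central limit theorem, its counterpart of (3.2) is
$$\sum_{j\le p<m}\frac{\lambda_j\lambda_m}{\lambda_j-\lambda_m}=\sum_{m>p}\lambda_m\operatorname{tr}H(\lambda_m)^{-1}.\tag{3.3}$$
The supremum of the ratio of (3.2) to (3.3), over all trailing eigenvalues allowed by (1.3), is $\mathcal I(V)$.

## 4. Convergence analysis of the accelerated flow

### 4.1. Convergence rate

For $V_*$, the matrix $M$ splits into blocks on the pairs $j<\bar j$. If $p$ is odd, there is also the middle entry $K_j=\kappa_j$. Fix a pair and write $\alpha=\sqrt{\kappa_j}$, $\beta=\sqrt{\kappa_{\bar j}}$ and $\omega=\omega_j$. The block is
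$$M_j=K_j\begin{pmatrix}1-\omega&\omega\\-\omega&1+\omega\end{pmatrix},\qquad K_j=\alpha\beta.$$
The matrix $M_j\operatorname{diag}(h_1,h_2)$ has trace and determinant
$$\sigma=\frac{2\alpha\beta}{\alpha+\beta}(\alpha h_1+\beta h_2),\qquad \Delta=K_j^2h_1h_2.\tag{4.1}$$

**Lemma 4.1.** *For $0\le\lambda\le b$, the eigenvalues of the $j$th block of $MH(\lambda)$ lie in the closed disc with diameter $[1,K_j]$.*

*Proof.* Let $t=\lambda/b$. Then $h_1=1-t+t\alpha^{-2}$ and $h_2=1-t+t\beta^{-2}$. Substitution in (4.1) gives
$$\sigma/2=(1-t)K_j+t,\qquad \Delta=(\sigma/2)^2+t(1-t)(\beta-\alpha)^2.$$
The eigenvalues are therefore
$$\nu=(1-t)K_j+t\pm\mathrm i(\beta-\alpha)\sqrt{t(1-t)}.\tag{4.2}$$
Since $0\le\beta-\alpha\le\alpha\beta-1$,
$$(\operatorname{Im}\nu)^2\le t(1-t)(K_j-1)^2=(\operatorname{Re}\nu-1)(K_j-\operatorname{Re}\nu).$$
This is the claim. The middle entry is given by (4.2) with $\alpha=\beta$. ∎

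**Theorem 4.1** (acceleration). *The field $V_*$ is an admissible LLG field, and $\chi(V_*)=T(V_*)=K$. For $\eta_k=2/(K+1)$ and $W(0)$ near $Q_*$, the averaged iteration satisfies*
$$\limsup_{k\to\infty}\|W(k)-Q_*\|^{1/k}\le\frac{K-1}{K+1}.$$

*Proof.* The matrix $C$ is a positive diagonal matrix plus a skew-symmetric matrix. Choose $N$ so close to $I$ that $CN$ has positive definite symmetric part. By (3.1),
$$d\mathcal E(V_*)=2\sum_{i>j}\frac{\mu_j-\mu_i}{\lambda_j-\lambda_i}L_{ij}^2+2\operatorname{tr}(R^TRCN),$$
so Proposition 3.1 applies.

The first equation of (2.2) is $\dot\Xi=-\Xi$. By Lemma 4.1, the whole spectrum of $-DV_*$ at $Q_*$ thus lies in the disc with diameter $[1,K]$. On this disc,
$$\left|1-\frac{2\nu}{K+1}\right|\le\frac{K-1}{K+1}.$$
This proves the rate and $T\le K$. By (4.2), both $1$ and $K$ belong to $\mathcal S$. Hence $K\le\chi\le T$. ∎

The mechanism is visible in (4.1). Each error coordinate of a pair obeys the oscillator equation $\ddot y+\sigma\dot y+\Delta y=0$. The error of the well-separated column serves as momentum for the poorly separated column.

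**Remark 4.1.** Exact eigenvalues are not needed for acceleration. In the residual terms of (1.4), one may use any $\lambda_j'\ge\lambda_j$ and $\kappa_j'\ge\lambda_j'/(\lambda_j-b)$. Then $T\le4K'$, where $K'$ is computed from the $\kappa_j'$. The coefficients of the first sum may also be multiplied by symmetric factors in $[1/2,2K']$. See Section 6.

### 4.2. Asymptotic error of the online algorithm

**Theorem 4.2** (sampling error). *Both conclusions of Proposition 3.2 hold for $V_*$, and $\mathcal I(V_*)\le K+5$.*

*Proof.* All eigenvalues of (2.2) have real part at most $-1$, so the proposition applies. It suffices to bound $\operatorname{tr}(H\Sigma)/\operatorname{tr}H^{-1}$ on each block. For the middle entry, this ratio is $\nu^2/(2\nu-1)\le K_j$.

On a pair, write $H=\operatorname{diag}(h_1,h_2)$ and
$$F=M_jH-\tfrac12I,\qquad a=\operatorname{Re}\nu-\tfrac12\ge\tfrac12,\qquad \phi=\det F=\Delta-a-\tfrac14.$$
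By (4.2), $\operatorname{tr}F=2a$ and $\phi\ge a^2$. The adjugate $F^\sharp=2aI-F$ satisfies $FF^\sharp=\phi I$. Direct substitution shows that the solution of (2.3) is
$$\Sigma=\frac{\phi M_jM_j^T+(F^\sharp M_j)(F^\sharp M_j)^T}{4a\phi},\qquad F^\sharp M_j=\Delta H^{-1}-\tfrac12M_j.$$
Since $h_1\ge h_2$ and $0\le\omega<1$,
$$u:=\operatorname{tr}(HM_jM_j^T)=K_j^2\big[(1+2\omega^2)(h_1+h_2)-2\omega(h_1-h_2)\big]\le3\Delta\operatorname{tr}H^{-1}.$$
Moreover,
$$4a\phi\operatorname{tr}(H\Sigma)=(\phi+\tfrac14)u+\Delta^2\operatorname{tr}H^{-1}-2K_j\Delta.$$
Dropping the last term and putting $z=1/(2a)\in(0,1]$, we obtain
$$\frac{\operatorname{tr}(H\Sigma)}{\operatorname{tr}H^{-1}}\le\frac\Delta a\cdot\frac{4\phi+a+1}{4\phi}\le\frac\Delta a\left(1+\frac z2+z^2\right).$$
Lemma 4.1 says that $\Delta=|\nu|^2\le(K_j+1)\operatorname{Re}\nu-K_j$. Equivalently, $\Delta/a\le K_j(1-z)+1+z$. Finally,
$$(1-z)(1+z/2+z^2)\le1,\qquad(1+z)(1+z/2+z^2)\le5.$$
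The ratio is therefore at most $K_j+5$. ∎

### 4.3. Examples

Take $p=2$, $\lambda_1=2$, $\lambda_2=1$ and $b=0.9999$. Then $T(V_*)<142$ and $\mathcal I(V_*)<147$. By Theorem 5.1 below, every LLG field without a Hamiltonian part has $T\ge10^4$ and $\mathcal I\ge1250$.

Next take $\lambda_j=1/j$ and $b=1/(p+1)$. Then $\kappa_p=p+1$ and $K=(p+1)/\sqrt p$. By the same theorem, $T(V_*)$ is within a factor $\sqrt{1+1/p}$ of the optimum over all online fields.

## 5. Lower bounds

### 5.1. Optimality of the accelerated flow

**Lemma 5.1.** *If $B\in\mathbb R^{p\times p}$ has spectral radius $s$ and $B+B^T\succeq0$, then $\|B\|\le\sqrt2\,ps$.*

*Proof.* Let $(t_{ij})$ be a complex Schur form of $B$. Its Hermitian part is positive semidefinite, so $|t_{ij}|^2\le4\operatorname{Re}t_{ii}\operatorname{Re}t_{jj}\le4s^2$ for $i<j$. Hence $\|B\|_F^2\le(p+2p(p-1))s^2$. ∎

**Theorem 5.1.** *Let $V$ be an admissible online field.*

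*(i) If $V$ is semi-decoupling, or is an LLG field with $\mathcal J=0$, then $\chi\ge\kappa_p$.*

*(ii) If $V$ is an LLG field, then $\chi\ge K/(2p^2)$.*

*(iii) In all cases, $\chi\ge(\kappa_1\cdots\kappa_p)^{1/p}$. If all $K_j$ are equal, $V_*$ therefore minimizes both $\chi$ and $T$.*

*(iv) In all cases, $T\ge\sqrt{\kappa_p}$ and $\chi\ge\sqrt{\kappa_p}/36$.*

By Lemma 2.2, each bound on $\chi$ also bounds $T$ and $4p\,\mathcal I$. The choice $M=\operatorname{diag}(\kappa_j)$ gives $\chi=T=\kappa_p$, so (i) is sharp.

*Proof.* For an LLG field, put $\tilde M=N^{1/2}MN^{-1/2}$. Since $NM=\Lambda^{1/2}(CN)^T\Lambda^{1/2}$, Proposition 3.1 shows that $\tilde M$ has positive definite symmetric part. It is symmetric if $\mathcal J=0$. Also, $MH$ is similar to $H^{1/2}\tilde MH^{1/2}$.

(i) The number $M_{pp}H_{pp}(\lambda)$ lies in $[\nu_-,\nu_+]$. In the semi-decoupling case it is an eigenvalue of the triangular matrix $MH$. In the other case it is a diagonal entry of the symmetric matrix $H^{1/2}\tilde MH^{1/2}$. Its values at $0$ and $b$ have ratio $\kappa_p$.

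(ii) Let $H=H(b)$ and $Y=(H^{1/2}\tilde MH^{1/2})^{-1}$. Both $\tilde M$ and $Y$ have positive definite symmetric parts. Lemma 5.1 gives
$$\|\tilde M\|\le\sqrt2\,p\nu_+,\qquad\|Y\|\le\sqrt2\,p/\nu_-.$$
Fix $j$. By a dimension count, there is a unit vector $v$ supported on the last $j$ coordinates such that the first $j-1$ coordinates of $\tilde Mv$ vanish. Then
$$\sqrt{\kappa_{\bar j}}\le\|H^{-1/2}v\|=\|YH^{1/2}\tilde Mv\|\le\frac{\|Y\|\,\|\tilde M\|}{\sqrt{\kappa_j}}.$$
Thus $K_j\le2p^2\chi$.

(iii) We have $\kappa_1\cdots\kappa_p=\det M/\det(MH(b))\le\chi^p$. If all $K_j$ are equal, the left side is $K^p$.

(iv) Let $U$ be a simply connected hyperbolic domain in the Riemann sphere that contains $0$ and $\infty$ and avoids $\mathcal S$. The function
$$P(s)=(sI-MH(b))^{-1}(sI-M)$$
is holomorphic on $U$, with $P(\infty)=I$ and $P(0)=\operatorname{diag}(\kappa_j)$. It has no eigenvalue $-t\le0$, because
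$$(sI-M)+t(sI-MH(b))=(1+t)\Big(sI-MH\big(\tfrac{tb}{1+t}\big)\Big)$$
is invertible.

The function $\varphi(z)=(\sqrt z-1)/(\sqrt z+1)$ maps $\mathbb C\setminus(-\infty,0]$ to the unit disc. Thus $\operatorname{tr}\big(\varphi(P(s))^m\big)$ is bounded by $p$ and vanishes to order at least $m$ at infinity. Let $\psi$ be a Riemann map of $U$ with $\psi(\infty)=0$. The Schwarz lemma gives
$$\varphi(\kappa_p)^m\le\sum_j\varphi(\kappa_j)^m\le p|\psi(0)|^m.$$
Letting $m\to\infty$ yields
$$\sqrt{\kappa_p}\le\frac{1+|\psi(0)|}{1-|\psi(0)|}=\exp\operatorname{dist}_U(0,\infty),$$
where $\operatorname{dist}_U$ is the hyperbolic distance.

If $|1-\eta\nu|\le\rho<1$ on $\mathcal S$, take $U=\{|1-\eta s|>\rho\}$ and $\psi(s)=\rho/(1-\eta s)$. This gives the bound on $T$.

For $\chi$, take the complement of $\{\nu_-\le|s|\le\nu_+,\ \operatorname{Re}s\ge0\}$. It contains the disc $|s|<\nu_-$, the left half-plane, and the disc $|s|>\nu_+$. Passing through $-\nu_-/2$ and $-2\nu_+$ gives
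$$\operatorname{dist}_U(0,\infty)\le\log3+\log(4\chi)+\log3.\qquad\blacksquare$$

### 5.2. The threshold at one half

In (1.4), each poorly separated column needs its own well-separated partner. We now show that no online field can accelerate when such partners are in the minority, even if it has no Lyapunov function.

**Theorem 5.2.** *There is $c_p>0$, depending only on $p$, such that every admissible online field satisfies*
$$\chi\ge c_p\,(\kappa_{l+1}\kappa_{l+2}\cdots\kappa_{p-l})^{1/(p-2l)}\qquad\text{for all integers }0\le l<p/2.$$
*In particular, $\chi\ge c_p\kappa_{\lceil p/2\rceil}$.*

*Proof.* Implied constants depend only on $p$. Rescale $V$ so that $\nu_+=1$, and put $\varepsilon=\nu_-=1/\chi$ and $\delta_j=1/\kappa_j$. We may assume $\delta_{p-l}\le\varepsilon$, since otherwise $\chi>\kappa_{p-l}$ and there is nothing to prove.

*Step 1: coefficient inequalities.* For $0\le h\le1$, write
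$$\det\big(sI+MH(b(1-h))\big)=\sum_{i=0}^pa_i(h)s^{p-i}.$$
Then $a_0=1$, and $a_i$ is a real polynomial of degree at most $i$. With $\gamma=\det M>0$,
$$a_p(h)=\gamma\prod_j\big(\delta_j+h(1-\delta_j)\big).\tag{5.1}$$
The $j$th factor is increasing in $h$ and lies between $\max(\delta_j,h)$ and $2\max(\delta_j,h)$.

The roots in $s$ lie in the open left half-plane and have moduli in $[\varepsilon,1]$. Therefore, on $[0,1]$,
$$0<a_i\le\binom pi,\qquad\varepsilon^{p-i}a_i\le\binom pi a_p,\qquad a_{i-1}a_{i+2}\le a_ia_{i+1}.\tag{5.2}$$
The last inequality, for $1\le i\le p-2$, follows from Asner's theorem [3]: all minors of the Hurwitz matrix $(a_{2j-i})$ of a monic real polynomial with roots in the open left half-plane are nonnegative.

For $f=\sum f_mh^m$, let $\hat f(h)=\max_m|f_m|h^m$ and $\|f\|_h=\max_{[0,h]}|f|$. For polynomials of degree at most $p$,
$$\|f\|_h\asymp\hat f(h),\qquad\|fg\|_h\asymp\|f\|_h\|g\|_h.$$
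Both statements follow by rescaling to $h=1$ and using compactness of the unit sphere. Taking suprema in (5.2), we find $B=B(p)>1$ such that, for $0<h\le1$,
$$\hat a_i(1)\le B,\qquad\varepsilon^{p-i}\hat a_i\le Ba_p,\qquad\hat a_{i-1}\hat a_{i+2}\le B\hat a_i\hat a_{i+1}.\tag{5.3}$$

*Step 2: the dominant monomials.* For $0\le d\le i\le p$, let $g_{i,d}$ be $B^{-i^2}$ times the absolute value of the coefficient of $h^{i-d}$ in $a_i$. Define
$$u_i(h)=\max_dg_{i,d}h^{-d}=B^{-i^2}h^{-i}\hat a_i(h),\qquad\Phi(h)=\max_iu_i(h).$$
Call $(i,d)$ *dominant at $h$* if $g_{i,d}h^{-d}=\Phi(h)$.

By (5.3), $u_{i-1}u_{i+2}\le B^{-3}u_iu_{i+1}$. So $u_{i+2}/u_i$ is strictly decreasing in $i$. If $(i,d)$ and $(i',d')$ are dominant at the same point, it follows that $i'\le i+2$. Indeed, $i'\ge i+3$ would give
$$1\ge u_{i+2}/u_i>u_{i'}/u_{i'-2}\ge1.$$

The pair $(0,0)$ is dominant at $h=1$. Decrease $h$, keeping the current pair $(i,d)$ for as long as it is dominant. At the last such point, some pair $(i',d')$ with $d'\ge d+1$ is also dominant, and we switch to it. Since $i'\le i+2$, induction shows that every pair we visit satisfies
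$$i\le2d.$$
The process ends at $d=p$, because $g_{p,p}>0$. Hence there is a switch, at some $h_0$, with $d\le l<d'$.

*Step 3: interpolation.* Choose $\theta\in(0,1]$ with $l=\theta d+(1-\theta)d'$. Put
$$\iota=\theta i+(1-\theta)i'\le2l,\qquad g=g_{i,d}^{\theta}\,g_{i',d'}^{1-\theta}.$$
By dominance and (5.1),
$$gh_0^{-l}=\Phi(h_0)\ge u_p(h_0)\gtrsim h_0^{-p}a_p(h_0)\ge\gamma\,\delta_1\cdots\delta_l\,h_0^{-l}.\tag{5.4}$$
The middle inequality of (5.3) gives $\varepsilon^{p-i}h^{i-d}g_{i,d}\lesssim a_p(h)$, and likewise for $(i',d')$. Their weighted geometric mean is
$$\varepsilon^p(h/\varepsilon)^{\iota}h^{-l}g\lesssim a_p(h).$$
Take $h=\delta_{p-l}\le\varepsilon$. Using $\iota\le2l$ and (5.1), we obtain
$$\varepsilon^{p-2l}h^lg\lesssim\gamma\,\delta_1\cdots\delta_{p-l}\,h^l.$$
Together with (5.4), this gives $\varepsilon^{p-2l}\lesssim\delta_{l+1}\cdots\delta_{p-l}$, as required. For the last assertion, take $l=\lceil p/2\rceil-1$. ∎

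**Corollary 5.1.** *Fix $p$, and let $\mathcal M$ be any one of $\chi$, $T$ and $\mathcal I$. Infima are over admissible online fields.*

*(i) Along any sequence of data $(\Lambda,b)$, we have $\inf\mathcal M/\kappa_p\to0$ if and only if $\kappa_{\lceil p/2\rceil}/\kappa_p\to0$. In that case $\mathcal M(V_*)/\kappa_p\to0$.*

*(ii) Suppose that $m\ge1$ of the $\kappa_j$ are of order $\kappa\to\infty$ and the others stay bounded. Then $\inf\mathcal M\asymp\sqrt\kappa$ if $m\le p/2$, and $\inf\mathcal M\asymp\kappa$ if $m>p/2$.*

*Proof.* The upper bounds follow from Theorems 4.1 and 4.2, since $K\le\sqrt{\kappa_{\lceil p/2\rceil}\kappa_p}$. The lower bounds follow from Theorem 5.1(iv), Theorem 5.2 and Lemma 2.2. ∎

**Remark 5.1.** The statistical gain occurs for a single covariance matrix, even against competitors tuned to its whole spectrum. Let $\lambda_{p+1}=b$, let $n-p-1\ge4\kappa_p$, and let all later eigenvalues lie in $[b/4,b/2]$. These later eigenvalues contribute at least half of (3.3).

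Consider a field as in Theorem 5.1(i) that meets the eigenvalue condition of Proposition 3.2. At $\lambda=b$, this condition forces $M_{pp}\ge\kappa_p/2$. For $\lambda\le b/2$, inequality (2.4) then gives $\operatorname{tr}(H\Sigma)\ge\kappa_p/8$, while $\operatorname{tr}H^{-1}\le2p$. The ratio of (3.2) to (3.3) is thus at least $\kappa_p/(32p)$. For $V_*$ it is at most $K+5$.

## 6. Appendix

### 6.1. Two results on stochastic approximation

Consider an adapted recursion in a Euclidean space,
$$\theta_k=\theta_{k-1}+\tfrac1k\big(f(\theta_{k-1})+\xi_k+\zeta_k\big).$$
Assume that $f$ is smooth near $0$, that $f(0)=0$, and that the $\xi_k$ are bounded martingale differences. On the event $\Gamma=\{\theta_k\to0\}$, assume that $\zeta_k=O(1/k)$ and that the conditional covariance of $\xi_k$ tends to a deterministic matrix $U_0\succ0$.

**(a)** If $f'(0)$ has an eigenvalue with positive real part, then $\mathbb P(\Gamma)=0$ [17, Theorem 2.2.4].

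**(b)** If all eigenvalues of $f'(0)$ have real part less than $-1/2$ and $\mathbb P(\Gamma)>0$, then, conditionally on $\Gamma$, $\sqrt k\,\theta_k$ converges in distribution to $\mathcal N(0,S)$ [6, Theorem 2.1]. Here
$$\big(f'(0)+\tfrac12I\big)S+S\big(f'(0)+\tfrac12I\big)^T=-U_0.$$

### 6.2. Proofs of lemmas and omitted calculations

*Proof of Lemma 2.1.* Formula (2.1) clearly defines an online field. Conversely, $O(n)$ acts transitively on $\mathrm{St}$, so it suffices to work at $Q_*$. Write
$$A=\begin{pmatrix}L&B^T\\B&A'\end{pmatrix},\qquad V(A,Q_*)=\binom\Omega Z.$$
For $U\in O(n-p)$, replacing $(B,A')$ by $(UB,UA'U^T)$ fixes $\Omega$ and replaces $Z$ by $UZ$. The choice $U=-I$ shows that $\Omega$ is independent of $B$ and that $Z$ depends only on $B$. Averaging over $U$ shows that $\Omega$ depends on $A'$ only through its trace.

Orthogonal matrices span all square matrices. Hence $Z(UB)=UZ(B)$ for every square matrix $U$, which forces $Z=BC$.

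Replacing $q_i$ by $-q_i$ changes the sign of $r_i$ and fixes the other residuals. If $V$ is semi-decoupling and $i>j$, this leaves column $j$ of $RC$ unchanged. Thus $C_{ij}=0$. ∎

*Proof of Proposition 3.2.* The samples are bounded, so
$$W(k)=W(k-1)+\tfrac1kV(A(k),W(k-1))+O(k^{-2}).$$
Let $v=d\mathcal E(V(A,\cdot))\ge0$. The increment of $\mathcal E$ is the sum of $v(W(k-1))/k$, a martingale difference of size $O(1/k)$, and a term $O(k^{-2})$. Since $\mathcal E$ is bounded, $\sum_kv(W(k-1))/k<\infty$ almost surely.

Successive values of $v(W(k))$ differ by $O(1/k)$. If $v(W(k))\ge\epsilon$, it therefore stays above $\epsilon/2$ for a number of steps proportional to $k$. By summability, this happens only finitely often. Thus $v(W(k))\to0$. As $E$ is finite and the steps tend to zero, $W(k)$ converges to a point of $E$.

Fix $Q^\circ\in E$, and let $\Pi$ be the orthogonal projection onto its tangent space. Put $\theta_k=\Pi(W(k)-Q^\circ)$ when $W(k)$ lies in a small coordinate neighborhood of $Q^\circ$. Otherwise let $\theta_k$ be a fixed nonzero vector. This gives a recursion as in Section 6.1, where $f$ is the field in these coordinates and
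$$\xi_k=\Pi V(A(k)-A,W(k-1)).$$
At $Q^\circ$, the coordinates of $d\mathcal E_{\mathbf x\mathbf x^T}$ are nonzero multiples of products $x_ix_j$ for distinct pairs $i<j$. These products are uncorrelated and have positive variances. Since $\mathcal D+\mathcal J$ is invertible, $U_0\succ0$. Theorem 3.1 and (a) now exclude every unstable limit.

At $Q_*$, the noise in $y_m$ is $M\Lambda^{-1/2}x_m(x_1,\dots,x_p)^T$, with covariance $\lambda_mMM^T$. By (b) and (2.2), the vectors $\sqrt k\,y_m$ have a joint Gaussian limit with marginal covariances $\lambda_m\Sigma(\lambda_m)$. Finally,
$$\operatorname{err}(W)=\sum_{m>p}y_m^TH(\lambda_m)y_m+O(\|\theta\|^3).$$
The same calculation applies at each stable equilibrium, which proves (3.2). ∎

*Proof of Remark 4.1.* Put $\Lambda'=\operatorname{diag}(\lambda_j')$. The linearization (2.2) now has $H=(\Lambda-\lambda I)\Lambda'^{-1}$, whose entries lie in $[1/\kappa_j',1]$. Drop the primes. We must consider (4.1) on the whole rectangle $[\alpha^{-2},1]\times[\beta^{-2},1]$.

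There $\sigma\le2K_j$ and $\sigma/\Delta\le2$, so real eigenvalues lie in $[1/2,2K_j]$. Nonreal eigenvalues lie in the disc with diameter $[1,K_j]$ provided that
$$\Delta-\tfrac12(K_j+1)\sigma+K_j\le0.$$
The left side is affine in each variable, so it suffices to check the corners. It vanishes at $(1,1)$ and $(\alpha^{-2},\beta^{-2})$. At the other two corners it is a positive multiple of $(\alpha+\beta)^2-(\alpha\beta+1)^2\le0$. The middle entry, if present, lies in $[1,K_j]$.

Hence $\mathcal S$ lies in the disc with diameter $[1/2,2K]$, and $T\le4K$. The factors multiplying the first sum in (1.4) are the decay rates of the entries of $\Xi$, and they lie in the same disc. ∎
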